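# UNIFORMLY BOUNDED PRECONDITIONERS OF ALMOST LINEAR COST FOR NORMAL MATRICES WITH AN EXCLUDED UNIFORM MINOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normal matrices $AD^2A^T$ of a network have preconditioners that are cheap to apply and uniformly good over all positive diagonal matrices $D$. We determine the minor-closed classes of real matroids for which this remains true. Let $A\in\mathbb R^{m\times n}$ contain an $m\times m$ identity submatrix, and suppose that its column matroid excludes a fixed uniform matroid as a minor. Then, for every $D$, there is a preconditioner that gives condition number at most 3 and can be applied in $n^{1+o(1)}$ exact arithmetic operations. It can be built in randomized polynomial time, and no bound on the entries of $A$ is needed. In a class that excludes no uniform matroid, uniform boundedness requires $\Omega(n^2)$ operations for some matrices. If $A$ contains an identity and has circuit imbalance $n^{o(1)}$, then polynomial preprocessing of one basis allows the normal equations to be solved to relative error $\epsilon$, with high probability, in $n^{1+o(1)}\log(1/\epsilon)$ operations for every $D$ for which that basis has maximum weight. The main tool is a sparse factorization of simplex tableaux.

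**Key words.** linear programming, interior-point methods, normal matrix, preconditioning, matroid minors, circuit imbalance, Laplacian solvers

**AMS subject classifications.** 65F08, 90C05, 90C51, 05B35

## 1. Introduction.

An interior-point method for $\min\{c^Tx: Ax=b,\ x\ge0\}$, with $A\in\mathbb R^{m\times n}$ of rank $m$, spends most of its time on systems $AD^2A^T\Delta y=r$. The positive diagonal matrix $D$ can be arbitrarily ill-conditioned. Monteiro, O'Neal, and Tsuchiya [23] proved that preconditioning by a maximum weight basis keeps the condition number below $m\bar\chi_A^2$ for every $D$, where $\bar\chi_A$ is the largest value of $\|B^{-1}A\|$ over the bases $B$ of $A$. For networks their bound is $m(n-m+1)$. They closed by asking which other classes of linear programs benefit from such preconditioners.

For networks, much more is now known. Spielman and Teng [28] obtained constant condition number at nearly linear cost, and Daitch and Spielman [9] extended this to generalized networks, with logarithmic dependence on the numerical data. On the other hand, Kyng and Zhang [22] showed that several slightly larger families of systems are as hard as general ones. This leaves open which property of $A$ makes its normal matrices easy.

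We answer this question for classes defined by the column matroid of $A$ and closed under minors, that is, under the operations of fixing and eliminating variables. The relevant property is the absence of a uniform minor $U_{k,2k}$. In matrix terms, *no tableau $B^{-1}N$ has a $k\times k$ submatrix all of whose square subdeterminants are nonzero*. Totally unimodular matrices have this property with $k=2$. Matrices with two arbitrary nonzeros per column have it with $k=4$. Integer matrices with bounded subdeterminants, and real matrices with bounded circuit imbalance, have it for some fixed $k$ [8]. The property is also preserved by duality.

Suppose that $A$ contains an identity submatrix. Our main result is that, for fixed $k$, this property yields for every $D$ a preconditioner with condition number at most 3 and cost
$$n\exp\big(O(\sqrt{\log n\log\log n}\,)\big).$$
This holds even when $A$ is dense and $\bar\chi_A$ is arbitrarily large (Theorem 3.5). Every other minor-closed class contains matrices that require quadratic cost (Theorem 3.7). The construction takes polynomial time, not almost linear time. For small circuit imbalance, however, its expensive part depends only on the maximum weight basis of [23], and everything that depends on $D$ takes almost linear time (Theorem 3.6). We know of no earlier almost linear bound for bounded subdeterminants or bounded circuit imbalance. All results are stated in exact arithmetic.

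The key step is Theorem 2.5: every tableau of such a matrix equals $FG$, where each row of $F$ and each column of $G$ has $n^{o(1)}$ nonzeros. For a network, this corresponds to cutting tree paths into a few canonical segments. Our proof uses no graph and no decomposition theorem. For comparison, bounded Vapnik–Chervonenkis (VC) dimension $v$ alone gives matrix–vector products in about $n^{2-1/v}$ operations [2].

Several ingredients come from earlier work. We use the density theorems of Geelen and Nelson [16] and of Kroeker and Lund [21]. Counting and randomly destroying short circuits follows Karger [20] and the doubling argument of Fenner, Gurjar, and Thierauf [15]; for regular matroids see [6, 17]. Girth in minor-closed classes over finite fields is studied in [24] and, by set-system methods, in [10]. The selection of columns in Theorem 2.5 imitates the greedy spanner [1]. The recursion in Section 3 adapts multilevel preconditioning [11, 12, 18], with the difference that every matrix in it is a scaled submatrix of one tableau. This lets a single factorization serve all levels.

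### 1.1. Notation and terminology.

We assume $n\ge16$, and logarithms are natural unless a base is shown. The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, extended by zeros. The set of positive diagonal matrices is $\mathcal D_{++}$, and $D=\operatorname{Diag}(d)$. A basis has index set $\mathcal B$, complement $\mathcal N$, matrices $B=A_{\mathcal B}$ and $N=A_{\mathcal N}$, and *tableau* $T=B^{-1}N$. A *maximum weight basis* is one obtained by scanning the columns greedily in nonincreasing order of $d_j$. It maximizes $\prod_{j\in\mathcal B}d_j$.

For matroids we follow [25]. The column matroid of $A$ is $M(A)$, and a *real matroid* is one of this form. A *circuit* is a minimal dependent set, and the corresponding dependence is a *circuit vector*. The *nullity* of a set is its size minus its rank. Contracting a set $X$, written $M/X$, means passing to the quotient by its span. Minors arise by deletion and contraction. If $S$ is a submatrix of a tableau of $A$, then $[I\ S]$ represents a minor of $M(A)$. The dual matroid is represented by any matrix whose rows form a basis of $\ker A$. The uniform matroid $U_{r,q}$ has $q$ elements, and its bases are all the $r$-subsets.

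The *circuit imbalance* $\kappa_A\ge1$ is the largest ratio between the absolute values of two nonzero entries of a circuit vector. It is invariant under duality, does not increase under deletion or contraction, and satisfies $\kappa_A\le\bar\chi_A\le n\kappa_A$. For integer $A$, it is at most the largest absolute subdeterminant. See [8, 14] for these facts.

The *cost* of a matrix $Z$ is the least number of steps in a straight-line program computing $r\mapsto Zr$. Each step forms $\alpha u+\beta v$ from inputs or earlier results $u,v$ and real constants $\alpha,\beta$. For $H\succ0$, an *$\epsilon$-inverse* of $H$ is a symmetric matrix $Z$ with
$$(1-\epsilon)H^{-1}\preceq Z\preceq(1+\epsilon)H^{-1}.$$
Then $\|Zr-H^{-1}r\|_H\le\epsilon\|H^{-1}r\|_H$, where $\|y\|_H^2=y^THy$. We write $\operatorname{cond}(ZH)$ for the ratio of the extreme eigenvalues of $ZH$. It is at most 3 for a $\frac12$-inverse.

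Algorithms use exact real arithmetic, elementary functions, comparisons, and random sampling. "With high probability" means with probability at least $1-n^{-c}$, for any prescribed constant $c$.

## 2. A sparse factorization of the tableau.

In this section we show that the matroids under study have short circuits, and we use these circuits to factor the tableau.

Let $a\ge1$ be an integer and let $h\ge2$. Call a matroid *$(a,h)$-thin* if every rank-$r$ minor of it or of its dual can be covered by at most $h(r+1)^a$ sets of rank at most $a$. Minors and duals inherit this property. Throughout the section, all matroids are real and have at most $n$ elements, and constants may depend on $a$ but on nothing else.

LEMMA 2.1. (i) *For each $k\ge2$ there is an $a$ such that every real matroid with no $U_{k,2k}$ minor is $(a,2)$-thin.*

(ii) *There is an absolute constant $c_0\ge2$ such that $M(A)$ is $(2,c_0\kappa_A)$-thin for every real matrix $A$.*

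*Proof.* Geelen and Nelson [16] proved the following. Suppose that a minor-closed class omits a uniform matroid of rank $k$, and that there is no prime power $q$ for which it contains all $\mathrm{GF}(q)$-representable matroids. Then there is a constant $c$ such that every member of rank $r\ge1$ is covered by at most $r^c$ sets of rank at most $k-1$.

The real matroids with no $U_{k,2k}$ minor satisfy these hypotheses, since no finite projective plane is real. They are closed under duality, since $U_{k,2k}$ is self-dual. This gives (i).

Kroeker and Lund [21, section 5.2] proved that a real rank-$r$ matrix with circuit imbalance at most $\kappa$ has $O(\kappa r^2)$ nonzero pairwise nonparallel columns. Applying this to the minors of $A$ and of its dual gives (ii). ∎

We now give each element $e$ a *length* $\ell_e>0$ and write $\ell(X)=\sum_{e\in X}\ell_e$.

LEMMA 2.2. *There are constants $c_1,c_2$ with the following property. Let $M$ be $(a,h)$-thin, and suppose that all its circuits have length at least $g>0$.*

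(i) *If $t\ge1$ and $\ell(X)\le tg$, then $X$ has nullity at most $(ht)^{c_1}$.*

(ii) *At most $(n+1)^v$ circuits have length at most $2g$, where $v\equiv h^{c_2}$.*

*Proof.* We first prove (i). Put $b=a+1$, and represent the restriction of $M$ to $X$ by $[I\ S]$. The nullity of $X$ is the number of columns of $S$. Discard the columns of $S$ that are longer than $g/(2b)$; there are at most $2bt$ of them. Let $\nu$ columns remain. We may assume $\nu\ge b$.

Fix a set $J$ of $b$ remaining columns, and give each row the length of the corresponding column of $I$. For $x\ne0$, the support of the dependence $(-S_Jx,x)$ contains a circuit. Since $\ell(J)\le g/2$, the support of $S_Jx$ has length at least $g/2$.

Draw rows independently, with probabilities proportional to their lengths. As long as the drawn rows of $S_J$ have rank less than $b$, they annihilate some $x\ne0$. The next draw therefore raises the rank with probability at least $1/(2t)$. After $bw$ draws, the rank is still less than $b$ with probability at most $be^{-w/(2t)}$.

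Take $w=\lceil2t\log(2b\nu^b)\rceil$. A union bound over $J$ gives a set of at most $bw$ rows on which every $b$ of the $\nu$ columns are independent. This submatrix represents a minor in which each set of rank at most $a$ has at most $a$ elements. Hence
$$\nu\le ah(bw+1)^a=O\big(h(t\log\nu)^a\big).$$
Since $(\log\nu)^a=O(\sqrt\nu)$, we get $\nu=O(h^2t^{2a})$, which proves (i).

We next prove (ii). Let $C_1,\dots,C_t$ be circuits of length at most $2g$. We bound the number of distinct *patterns* $\{i:e\notin C_i\}$ as $e$ varies. By (i), the union $X$ of these circuits has nullity $\nu\le(2ht)^{c_1}$. Let the rows of $Y$ form a basis of the dependences on $X$, and write a circuit vector of $C_i$ as $u_i^TY$. The pattern of $e\in X$ is then $\{i:u_i^TY_e=0\}$.

The matrix $Y$ represents a minor of the dual of $M$. Its columns thus lie in at most $h(\nu+1)^a$ subspaces of dimension at most $a$. Consider a column in one such subspace $L$, with pattern $P$, and let
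$$L_P=\{y\in L:u_i^Ty=0\text{ for all }i\in P\}.$$
Since $L_P$ contains the column, $P=\{i:u_i\perp L_P\}$. Moreover, $L_P$ is cut out of $L$ by at most $a$ of the $u_i$. So $L$ contributes at most $(t+1)^a$ patterns. Counting also the elements outside $X$, there are at most
$$1+h(\nu+1)^a(t+1)^a=(ht)^{O(1)}$$
patterns. For a suitable integer $t=O(\log h)$, this number is less than $2^t$.

We finish with Assouad's duality argument [3]. Suppose that the circuits of length at most $2g$ shatter a set of $2^t$ elements, meaning that they meet it in every possible subset. Label its elements by the subsets of $\{1,\dots,t\}$. Choose $C_i$ to meet it in exactly those elements whose labels contain $i$. This produces $2^t$ patterns, a contradiction. The family therefore has VC-dimension less than $2^t=h^{O(1)}$. By the Sauer–Shelah lemma [26], a family of VC-dimension at most $v$ on $n$ points has at most $(n+1)^v$ members. ∎

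For the rest of the section, let
$$\Gamma\equiv4(v+2)\log(n+1)=h^{O(1)}\log n.$$

LEMMA 2.3. *Let $M$ be $(a,h)$-thin with ground set $E$, and suppose that all its circuits have length at least $g$. Retain each $e\in E$ independently with probability $\exp(-\Gamma\ell_e/g)$. Then the retained set is independent with probability at least $2/3$. As a consequence, the nullity $\nu$ of $E$ satisfies*
$$g\nu\le\tfrac32\,\Gamma\,\ell(E).\tag{1}$$

*Proof.* Carry out the experiment in stages $i=0,1,2,\dots$. An element that is still present survives stage $i$ with probability
$$\exp\big(-(i+1)2^{-i}\,\Gamma\ell_e/(4g)\big).$$
This gives the required distribution, because $\sum_{i\ge0}(i+1)2^{-i}=4$.

Suppose that all circuits present before stage $i$ have length at least $2^ig$. By Lemma 2.2(ii), at most $(n+1)^v$ of them have length at most $2^{i+1}g$. Each survives the stage with probability at most $(n+1)^{-(i+1)(v+2)}$. So all of them are destroyed, except with probability at most $4^{-(i+1)}$. These failure probabilities sum to $1/3$, and if no stage fails then no circuit remains.

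To leave an independent set, at least $\nu$ elements must be removed. The expected number removed is at most $\Gamma\ell(E)/g$. This gives (1). ∎

LEMMA 2.4. *Let $M=M(A')$ be $(a,h)$-thin, and let an element $j$ and a number $g$ be given. Suppose that every circuit avoiding $j$ has length at least $g$, and that some circuit through $j$ has length less than $g$.*

(i) *A circuit through $j$ of length at most $2g$ can be found with high probability in $n^{h^{O(1)}}$ operations.*

(ii) *Given $\kappa\ge\kappa_{A'}$, a circuit through $j$ of length at most $\kappa^2g$ can be found deterministically, in a number of operations polynomial in $n$ and $\log\kappa$.*

*Proof.* Let $C$ be a circuit through $j$ with $\ell(C)<g$, and put $\lambda=\lfloor(2h)^{c_1}\rfloor+1$. For the analysis only, start with $X=C$. While $M/X$ has a circuit shorter than $g/\lambda$, add that circuit to $X$.

After $i\le\lambda$ additions, $\ell(X)\le2g$ and $X$ has nullity $i+1$. Hence $X\setminus\{j\}$ has nullity at least $i$. Lemma 2.2(i), applied to $M$ with $j$ deleted, gives $i<\lambda$. The process therefore stops with $\ell(X)\le2g$, and then all circuits of $M/X$ have length at least $g/\lambda$.

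The algorithm retains each $e$ independently with probability $\exp(-\Gamma\lambda\ell_e/g)$. It then uses Gaussian elimination to look for a retained circuit through $j$. All of $C$ is retained with probability at least $e^{-\Gamma\lambda}$. Independently of this, Lemma 2.3 shows that the retained elements outside $X$ are independent in $M/X$ with probability at least $2/3$.

If both events occur, a retained circuit through $j$ exists, and every retained circuit lies in $X$. Since $e^{\Gamma\lambda}=n^{h^{O(1)}}$, repeating the trial proves (i).

For (ii), minimize $\sum_e\ell_e|z_e|$ subject to $A'z=0$ and $z_j=1$. A circuit vector of $C$ shows that the optimal value is at most $\kappa g$. Substitute $z_j=1$ and split the other variables into positive and negative parts. A basic optimal solution then gives a circuit vector whose nonzero entries have absolute value at least $1/\kappa$. Its support has length at most $\kappa^2g$. The constraint matrix of this linear program has circuit imbalance at most $\kappa$, so the algorithm of Vavasis and Ye [30] solves it within the stated bound. ∎

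We can now factor the tableau.

THEOREM 2.5. *Let $M(A)$ be $(a,h)$-thin, and let $T$ be any tableau of $A$. Then $T=FG$, where every row of $F$ and every column of $G$ has at most*
$$\xi=\exp\Big(O\big(\sqrt{\log n\,\log(h\log n)}\big)\Big)$$
*nonzeros. The factors can be found with high probability in $n^{h^{O(1)}}$ operations. Given $\kappa$ with $\kappa_A\le\kappa\le n$, factors satisfying this bound with $a=2$ and $h=c_0\kappa$ can be found deterministically in $n^{O(1)}$ operations.*

*Proof.* We may assume $h\le n$, since otherwise $F=T$ and $G=I$ suffice. Put $g=3\Gamma$. Put $\bar g=2g$ if Lemma 2.4(i) is used, and $\bar g=\kappa^2g$ if Lemma 2.4(ii) is used. In both cases $\bar g=h^{O(1)}\log n$. Let
$$\rho=\exp\sqrt{\log n\,\log\bar g},\qquad u=\lfloor\log n/\log\rho\rfloor+1 .$$
Let $S$ be a nonempty $p\times q$ submatrix of $T$, and apply the following procedure to it.

**Algorithm for selecting columns.**

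1. In $[I\ S]$, give each column of $S$ length $1$ and each column of $I$ length $q/(\rho p)$. Set $J=\emptyset$.
2. For each column $j$ of $S$ in turn, run the search of Lemma 2.4 on $[I\ S_J\ S_j]$.
   (i) If it finds a circuit through $j$ of length at most $\bar g$, record the circuit.
   (ii) Otherwise, add $j$ to $J$.

With high probability, no search misses a circuit shorter than $g$. By induction, all circuits of $[I\ S_J]$ then have length at least $g$ throughout. This matrix has nullity $|J|$ and total length $|J|+q/\rho$. By (1),
$$3\Gamma|J|\le\tfrac32\Gamma\,(|J|+q/\rho),$$
so $|J|\le q/\rho$.

A recorded circuit expresses $S_j$ as a combination of at most $\bar g$ columns of $S_J$ and at most $\bar g\rho p/q$ unit vectors. The columns in $J$ express themselves. Hence
$$S=U_1+S_JV_1,\tag{2}$$
where $U_1$ has at most $\bar g\rho p$ nonzeros in total and $V_1$ has at most $\bar g$ nonzeros per column.

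Apply (2) to $S_J$ and continue. No column is left after $u$ rounds, so, omitting empty terms,
$$S=U_1+U_2V_1+\cdots+U_uV_{u-1}\cdots V_1=F'G'.$$
Here $F'=[U_1\ \cdots\ U_u]$, and $G'$ is obtained by stacking $I,\ V_1,\ V_2V_1,\dots$. Each column of $G'$ has at most $u\bar g^u$ nonzeros. The matrix $F'$ has at most $u\bar g\rho p$ nonzeros, so at least half of its rows have at most $2u\bar g\rho$.

Start with $S=T$. Keep those sparse rows of $F'$, together with $G'$, and repeat the construction on the other rows of $T$. This splits the rows of $T$ into at most $1+\log_2n$ groups. Let $F$ be block diagonal with the kept rows as its blocks, restored to their original order, and let $G$ stack the corresponding matrices $G'$. Then $T=FG$, and we may take
$$\xi=\max\{2u\bar g\rho,\ (1+\log_2n)\,u\bar g^u\}.$$
Since $\bar g^u\le\bar g\rho$ and $\log\bar g=O(\log n)$, this has the stated order. The number of searches is polynomial in $n$. ∎

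## 3. The preconditioner and main results.

Given a basis $B$ and $D\in\mathcal D_{++}$, define, as in [23],
$$R\equiv D_{\mathcal B}^{-1}B^{-1},\qquad W\equiv D_{\mathcal B}^{-1}TD_{\mathcal N},\qquad\text{so that}\qquad R(AD^2A^T)R^T=I+WW^T.\tag{3}$$
The analysis in [23] bounds $\sigma_1(W)$. We need a bound on every singular value. Part (i) below extends the volume sampling calculation of [4].

LEMMA 3.1. *Let $A\in\mathbb R^{m\times n}$ have rank $m$, and let $D\in\mathcal D_{++}$.*

(i) *A basis with $\sigma_j(W)\le3n/j$ for all $j$ can be found with high probability in $n^{O(1)}$ operations.*

(ii) *Every maximum weight basis satisfies $\sigma_j(W)\le3\kappa_An/j$ for all $j$.*

*Proof.* Let $s_j$ be the sum of the squared $j\times j$ subdeterminants of $W$. It is the $j$th elementary symmetric function of the squared singular values, so $\sigma_j(W)^{2j}\le s_j$. Put $\beta_j=\binom mj\binom{n-m}j$. Then
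$$\beta_j\le\big(e^2m(n-m)/j^2\big)^j\le\big(en/(2j)\big)^{2j}.$$
By Cramer's rule, the $j\times j$ subdeterminants of $W$ are, up to sign, the ratios
$$\det(AD)_{\mathcal B'}\,/\det(AD)_{\mathcal B},\tag{4}$$
where $\mathcal B'$ ranges over the $m$-sets with $|\mathcal B'\setminus\mathcal B|=j$.

For (i), draw $\mathcal B$ with probability proportional to $\det(AD)_{\mathcal B}^2$, which takes polynomial time [13]. Each $\mathcal B'$ occurs in (4) for at most $\beta_j$ bases $\mathcal B$, so $\mathbb E\,s_j\le\beta_j$. By Markov's inequality, with probability at least $1-\sum_{j\ge1}4^{-j}=2/3$ we have $s_j\le4^j\beta_j$ for all $j$. In that case $\sigma_j(W)\le en/j$. The event can be checked from the characteristic polynomial of $WW^T$, so we repeat until it occurs.

For (ii), suppose that (4) is nonzero. Then $\mathcal B'$ is a basis and can be reached from $\mathcal B$ by $j$ exchanges. Each exchange multiplies the absolute determinant of the basis of $A$ by at most $\kappa_A$. Also $\prod_{i\in\mathcal B'}d_i\le\prod_{i\in\mathcal B}d_i$. Thus (4) is at most $\kappa_A^j$ in absolute value, and $s_j\le\kappa_A^{2j}\beta_j$. ∎

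The next two lemmas are standard. Lemma 3.3 is ridge leverage score sampling [7], with the scores estimated as in [27].

LEMMA 3.2. (i) *Suppose that $Z$ is symmetric and $\alpha H^{-1}\preceq Z\preceq\gamma\alpha H^{-1}$, with $\alpha>0$ and $\gamma\ge1$ known. For $0<\epsilon\le\frac12$, an $\epsilon$-inverse of $H$ can be applied using $O(\sqrt\gamma\log(1/\epsilon))$ products with $Z$ and $H$ and as many vector operations.*

(ii) *If $Z$ is an $\epsilon$-inverse of $I+Y^TY$, then $I-YZY^T$ is an $\epsilon(1+\|Y\|^2)$-inverse of $I+YY^T$.*

*Proof.* For (i), take a Chebyshev polynomial $\pi$ of degree $O(\sqrt\gamma\log(1/\epsilon))$ with $\pi(0)=1$ and $|\pi|\le\epsilon$ on $[\alpha,\gamma\alpha]$. The matrix $(I-\pi(ZH))H^{-1}$ is a polynomial in $ZH$ times $Z$, and it is an $\epsilon$-inverse.

For (ii), use $(I+YY^T)^{-1}=I-Y(I+Y^TY)^{-1}Y^T$ together with
$$Y(I+Y^TY)^{-1}Y^T\preceq I\preceq(1+\|Y\|^2)(I+YY^T)^{-1}.\qquad∎$$

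LEMMA 3.3. *Let $X$ have at most $n$ rows and columns, and suppose that $\sigma_j(X)\le u/j$ for all $j$. Put $H=I+XX^T$, and let $Z$ be symmetric with $\frac13H^{-1}\preceq Z\preceq12H^{-1}$. Using $O(\log n)$ products with $Z$, $X$, and $X^T$, one can select and rescale columns of $X$ to obtain a matrix $Y$. With high probability, $Y$ has at most $c_3(1+u)\log n$ columns, for a constant $c_3\ge1$, and*
$$\tfrac12H\preceq I+YY^T\preceq\tfrac32H.\tag{5}$$

*Proof.* Put $y_j=H^{-1/2}X_j$ and $\tau_j=\|y_j\|^2$. Then $\sum_jy_jy_j^T\preceq I$, and
$$\sum_j\tau_j=\sum_j\frac{\sigma_j(X)^2}{1+\sigma_j(X)^2}\le\int_0^\infty\min\{1,u^2/x^2\}\,dx=2u.$$
The number $\|[I\ X]^TZX_j\|^2=X_j^TZHZX_j$ lies in $[\tau_j/9,\,144\tau_j]$. Compute $X^TZ[I\ X]\,\omega$ for $O(\log n)$ independent standard Gaussian vectors $\omega$. Averaging the squared entries and rescaling gives, with high probability, estimates satisfying $\tau_j\le\tilde\tau_j=O(\tau_j)$ for all $j$.

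Select column $j$ independently with probability $p_j=\min\{1,L\tilde\tau_j\}$, and scale it by $p_j^{-1/2}$. Here $L$ is a sufficiently large multiple of $\log n$. The matrix $H^{-1/2}(YY^T-XX^T)H^{-1/2}$ is a sum of independent centered terms. Each has norm at most $1/L$, and their total variance is at most $I/L$. The matrix Bernstein inequality [29] gives (5), and the scalar Chernoff bound controls the number of columns. ∎

We now describe the preconditioner. Fix a factorization $T=FG$ with sparsity $\xi$, as in Theorem 2.5. A *block* is a submatrix of $T$ or $T^T$ whose rows and columns have been positively rescaled. A submatrix of $T$ is the product of the corresponding rows of $F$ and columns of $G$. Hence **a block with at most $s$ rows and columns, or its transpose, can be applied in $O(\xi s)$ operations**, with no further preprocessing.

Set
$$Q=\exp\sqrt{\log n\log\log n},\qquad K=2c_3Q\log n.$$
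Say that a block $X$ has *order $s$* if it has at most $s$ rows, at most $Qs$ columns, and $\sigma_j(X)\le s/j$ for all $j$. The following procedure reaches the desired scale by repeated doubling, as in [19].

**Algorithm for a $\frac12$-inverse of $I+XX^T$.** Let a block $X$ of order $s\le3n^2$ be given.

1. If $s\le K$, form $I+XX^T$ and return its inverse.
2. Let $t_0=\lceil\log_2s\rceil$ and $Z_{-1}=I$. For $0\le t\le t_0$, put $X^{(t)}=2^{t-t_0}X/K$.
3. For $t=0,\dots,t_0$, do the following.
   (i) Apply Lemma 3.3 to $X^{(t)}$ and $Z_{t-1}$, obtaining $Y^{(t)}$.
   (ii) Call the algorithm on the transpose of $Y^{(t)}$, with order $s/Q$.
   (iii) Use both parts of Lemma 3.2 to turn the result into a $\frac12$-inverse $Z_t$ of $I+Y^{(t)}Y^{(t)T}$.
4. Apply Lemma 3.2(i) to $Z_{t_0}$ and $I+XX^T$, and return the resulting $\frac12$-inverse.

Except in step 1, the operators are stored as procedures and are never formed.

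LEMMA 3.4. *Suppose that $n\le\Lambda\le3n^2$ and $\sigma_j(W)\le\Lambda/j$ for all $j$. Given $F$, $G$, $D$, and $\Lambda$, the algorithm produces a $\frac12$-inverse of $I+WW^T$ with high probability. Both its construction and its application take at most*
$$\Lambda\,\xi\,\exp\big(O(\sqrt{\log n\log\log n}\,)\big)$$
*operations.*

*Proof.* The block $W$ has order $\Lambda$. Consider a call with $s>K$, and put $H_t=I+X^{(t)}X^{(t)T}$. We first assume that every use of Lemma 3.3 succeeds.

Since $\|X^{(0)}\|\le1$, the matrix $Z_{-1}$ satisfies the hypothesis of Lemma 3.3 for $t=0$. By (5) and step 3(iii),
$$\tfrac13H_t^{-1}\preceq Z_t\preceq3H_t^{-1}.\tag{6}$$
As $H_t\preceq H_{t+1}\preceq4H_t$, the hypothesis also holds at the next value of $t$.

Next we check the order in step 3(ii). Lemma 3.3 applies with $u=s/K\ge1$, so $Y^{(t)}$ has at most $2c_3(s/K)\log n=s/Q$ columns. It has at most $s$ rows. For $j\le s/Q$, inequality (5) and $K\ge2Q$ give
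$$\sigma_j(Y^{(t)})^2\le\frac12+\frac32\Big(\frac{s}{Kj}\Big)^2\le\Big(\frac{s}{Qj}\Big)^2.$$
Its other singular values vanish. Thus its transpose is a block of order $s/Q$.

In step 3(iii), we first improve the recursive output to accuracy $1/(2+2s^2)$, which takes $O(\log n)$ iterations. Since $\|Y^{(t)}\|\le s$, Lemma 3.2(ii) then gives a $\frac12$-inverse. In step 4, we have (6) and $H_{t_0}\preceq I+XX^T\preceq K^2H_{t_0}$, so $O(K)$ iterations suffice. This proves correctness.

Let $f(s)$ bound the work of applying the output, and let $b(s)$ bound the work of constructing it. A product with a block of order $s$ takes $O(\xi Qs)$ operations. Therefore
$$f(s)\le O(K\log n)\,\big(f(s/Q)+\xi Qs\big),$$
$$b(s)\le O(\log n)\,b(s/Q)+O(\log^3n)\,\big(f(s/Q)+\xi Qs\big).$$
Since $K=O(Q\log n)$, the function $\phi(s)=(f(s)+b(s))/s$ satisfies
$$\phi(s)\le O(\log^3n)\,\big(\phi(s/Q)+\xi Q^2\big).$$
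In step 1 we have $\phi(s)\le\xi K^{O(1)}$. The recursion has depth $O(\log n/\log Q)=O(\sqrt{\log n/\log\log n})$, and the stated bound follows.

Finally, the total number of calls is $n^{o(1)}$, and each use of Lemma 3.3 has fresh randomness. A union bound shows that all of them succeed with high probability. ∎

These lemmas yield the main result.

THEOREM 3.5. *For every $k\ge2$ there is a constant $C_k$ with the following property. Let $A\in\mathbb R^{m\times n}$ contain an $m\times m$ identity submatrix, and suppose that $M(A)$ has no $U_{k,2k}$ minor. Then, for every $D\in\mathcal D_{++}$ and $0<\epsilon\le\frac12$, the matrix $AD^2A^T$ has an $\epsilon$-inverse of cost at most*
$$n\,\exp\big(C_k\sqrt{\log n\log\log n}\,\big)\,\log(1/\epsilon).$$
*A procedure applying it within this bound can be constructed with high probability in $n^{C_k}$ operations.*

*Proof.* Choose $B$ by Lemma 3.1(i). By Lemma 2.1(i) and Theorem 2.5, its tableau can be factored with $\xi=\exp(O(\sqrt{\log n\log\log n}))$, where the constant depends only on $k$. Lemma 3.4 with $\Lambda=3n$, followed by Lemma 3.2(i), gives an $\epsilon$-inverse $Z$ of $I+WW^T$ within the stated bounds. The procedure applying $Z$ performs a fixed sequence of linear operations, so it is a straight-line program.

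By (3), $R^TZR$ is an $\epsilon$-inverse of $AD^2A^T$. It remains to apply $R$ and $R^T$. Since $A$ contains an identity, $B^{-1}$ consists of columns of $B^{-1}A$, which equals $[I\ T]$ up to column order. Hence $R$ and $R^T$ can be applied in $O(\xi n)$ operations. ∎

For matrices of small circuit imbalance, the maximum weight basis can replace the random basis. The polynomial part of the construction is then shared by all weights that select this basis.

THEOREM 3.6. *Let $A\in\mathbb R^{m\times n}$ contain an $m\times m$ identity submatrix, let $\kappa$ be given with $\kappa_A\le\kappa\le n$, and let $B$ be a basis. After deterministic preprocessing of $(A,B)$ in $n^{O(1)}$ operations, the following holds. Given any $D\in\mathcal D_{++}$ for which $B$ is a maximum weight basis, any $r\in\mathbb R^m$, and $0<\epsilon\le\frac12$, one can compute $y$ such that, with high probability,*
$$\|y-H^{-1}r\|_H\le\epsilon\,\|H^{-1}r\|_H,\qquad H\equiv AD^2A^T,$$
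*using a total of*
$$n\,\exp\Big(O\big(\sqrt{\log n\,\log(\kappa\log n)}\big)\Big)\log(1/\epsilon)$$
*operations. All constants are absolute. In particular, the bound is $n^{1+o(1)}\log(1/\epsilon)$ when $\kappa=n^{o(1)}$.*

*Proof.* The preprocessing computes $T$ and the deterministic factorization of Theorem 2.5. By Lemma 3.1(ii), Lemma 3.4 applies with $\Lambda=3\kappa n$. We improve the accuracy and return to $H$ as in the previous proof. The extra factor $\kappa$ is absorbed because $\kappa\le\exp\sqrt{\log n\log\kappa}$. ∎

Finally, the excluded minor in Theorem 3.5 cannot be dispensed with. Part (b) below applies the classical transcendence degree method [5] to a limit of preconditioners.

THEOREM 3.7. *Let $\mathcal M$ be a minor-closed class of real matroids. Exactly one of the following holds.*

(a) *$\mathcal M$ omits a uniform matroid. Then, for every $A\in\mathbb R^{m\times n}$ that contains an $m\times m$ identity and has $M(A)\in\mathcal M$, and for every $D\in\mathcal D_{++}$, there is $Z\succ0$ of cost $n^{1+o(1)}$ with $\operatorname{cond}(ZAD^2A^T)\le3$. The $o(1)$ term depends only on $\mathcal M$ and $n$.*

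(b) *$\mathcal M$ contains every uniform matroid. Then, for each $m\ge8$, there is $A=[I\ N]\in\mathbb R^{m\times2m}$ with $M(A)\in\mathcal M$ and the following property. For every $\gamma\ge1$ there is $D\in\mathcal D_{++}$ such that every $Z\succ0$ with $\operatorname{cond}(ZAD^2A^T)\le\gamma$ has cost at least $m^2/8-1$.*

*Proof.* Every uniform matroid is a minor of some $U_{k,2k}$. So (a) follows from Theorem 3.5 with $\epsilon=\frac12$.

For (b), let the entries of $N$ be algebraically independent over $\mathbb Q$. Then $M(A)=U_{m,2m}$. Put $p=\lfloor m/2\rfloor$, and let $P$ consist of the first $p$ columns of $N$. For $\tau=1,2,\dots$, let $D_\tau$ give weight $\tau$ to these columns and weight $1$ to all others. Then
$$H_\tau\equiv AD_\tau^2A^T=H_0+\tau^2PP^T$$
for a fixed $H_0\succeq I$. As $\tau\to\infty$, $H_\tau^{-1}$ converges to a positive semidefinite matrix $L$ whose kernel is the range of $P$.

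Suppose that the claim fails for some $\gamma$. Then there are an integer $t<m^2/8-1$, matrices $Z_\tau$ of cost at most $t$, and scalars $\alpha_\tau>0$ such that
$$H_\tau^{-1}\preceq\alpha_\tau Z_\tau\preceq\gamma H_\tau^{-1}.$$
The matrices $\alpha_\tau Z_\tau$ are bounded, and programs with at most $t$ steps have finitely many wirings. Passing to a subsequence, we may assume that the wiring is fixed and that $\alpha_\tau Z_\tau\to Z_*$. Then $L\preceq Z_*\preceq\gamma L$, so $\ker Z_*$ is the range of $P$.

The entries of $\alpha_\tau Z_\tau$ are fixed integer polynomials in at most $2t+1$ parameters. Any $2t+2$ of these polynomials satisfy a nonzero polynomial relation over $\mathbb Q$, and the relation passes to the limit. Hence the field $\mathbb K$ generated by the entries of $Z_*$ has transcendence degree at most $2t+1$.

Split $P$ into its first $p$ rows $P_1$ and its other rows $P_2$. The kernel of $Z_*$ has a unique basis matrix whose first $p$ rows form the identity. Its other rows are $P_2P_1^{-1}$, so the entries of this matrix lie in $\mathbb K$. They are algebraically independent, because together with the $p^2$ entries of $P_1$ they generate all $mp$ entries of $P$. Thus
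$$2t+1\ge p(m-p)=\lfloor m^2/4\rfloor,$$
which contradicts the choice of $t$. ∎

## 4. Concluding remarks.

The assumption that $A$ contains an identity is a normalization. Some such assumption is necessary, because multiplying $A$ by an arbitrary invertible matrix leaves its matroid unchanged. The projection $DA^T(AD^2A^T)^{-1}AD$, which determines the scaled interior-point directions, is unaffected by this multiplication. Theorem 3.5 therefore approximates it to error $\epsilon$ in operator norm, at cost $n^{1+o(1)}\log(1/\epsilon)$, for every full row rank $A$ with no $U_{k,2k}$ minor and fixed $k$.

The results have two computational limitations. First, we have not analyzed roundoff. In general, the factors of Theorem 2.5 may contain entries of very different sizes. Second, the bound on the work of finding these factors exceeds the cost of one direct solve. Theorem 3.5 is thus aimed at many systems with one normal matrix, and Theorem 3.6 at many normal matrices with one maximum weight basis. We do not claim a faster algorithm for linear programming. The natural next question is whether the maximum weight basis and its factorization can be updated in almost linear time when the weights change.
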